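# Private Shotgun DNA Sequencing with Long Reads: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DNA sample can be hidden from the laboratory that sequences it by pooling it with samples whose sequences only the customer knows. Existing guarantees for this method assume that no read contains more than one SNP. We determine the exponential cost of the method when every read contains $L$ SNPs and $L$ is large. In our model, reads are mapped to a reference, each fragment is read once with independent errors, and the known sequences may be designed.

For every stationary, totally ergodic binary population other than the i.i.d. uniform one, the number of known individuals and the total coverage depth have the same threshold $e^{L\bar I}$. Here $\bar I$ is the mutual information rate between a genome and a noisy reading of it. At any larger exponent, the error probability and the leakage per SNP can both be made to vanish. If either resource has a smaller exponent, every sufficiently accurate scheme leaks a positive amount per SNP of a long genome. The scheme that attains the threshold uses highly diluted known individuals whose distribution differs slightly from that of the population. If the laboratory can instead measure the composition of the pool exactly, the exponent for the number of known individuals becomes the entropy rate.

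## I. Introduction

Two human genomes agree at almost all positions. Much of what distinguishes a person is recorded at single nucleotide polymorphisms (SNPs), the sites at which two alleles occur in the population. These alleles matter in medicine, but they also identify a person and expose her relatives. Most privacy mechanisms for genomes, such as [1], act on a sequence that has already been digitized. By then the sequencing laboratory has seen it.

Gholami, Maddah-Ali and Motahari proposed to protect the physical sample [2], [3]. A trusted data collector mixes the fragments of the unknown individuals with fragments of known individuals, sends the pool to a sequencer, and decodes the reads using the known sequences. The scheme of [2] uses several non-colluding sequencers. The scheme of [3] uses a single sequencer and coverage depths proportional to powers of two. Mazooji, Dong and Shomorony [4] later bounded the leakage of the best mixing proportions at one site whose allele fraction is observed exactly.

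All three works assume that a read contains at most one SNP, and removing this assumption is posed as a problem in [3]. The assumption is essential to their analyses, because it reduces the reads to one count per site. A read with many SNPs also shows which alleles come from the same molecule. This is what makes long reads useful, and it is also what allows an untagged pool to be separated into its genomes [5]. Moreover, SNPs close enough to share a read are usually correlated, so they should not be modeled as independent.

In this paper each read contains $L$ consecutive SNPs, and the population is a stationary process. Let $\bar I$ be the mutual information rate across the reading channel and $\bar H$ the entropy rate. We prove three results as $L\to\infty$.

- If the population is totally ergodic and not i.i.d. uniform, then $e^{L(\bar I+o(1))}$ suitably designed known individuals and total depth $e^{L(\bar I+o(1))}$ suffice for vanishing error and vanishing leakage per SNP (Theorem 1).
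- For an ergodic population and a genome much longer than a read, neither exponent can be lowered, even if the other resource is unlimited. This holds for all mixing proportions and all joint distributions of the known sequences (Theorem 2).
- For an ergodic population and a sequencer that learns the exact composition of the pool, the critical number of known individuals is $e^{L\bar H}$. At smaller exponents almost all of a long genome is disclosed (Theorem 3).

Hiding data among decoys is the idea of Rivest's chaffing and winnowing [6] and of the privacy blanket in the shuffle model [7]. The exponent $\bar I$ is familiar from soft covering [8], [9]: about $e^{L\bar I}$ random genomes produce reads that look like reads of the whole population. Soft covering, however, obstructs the data collector too. She cannot encode the unknown genome, and a smooth background buries its reads whether or not she knows the decoys.

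We overcome this by drawing the known sequences from a slightly mutated population, and diluting them so that each is rarely read twice in one place. The sequencer then effectively faces the *expected* background, while the data collector faces the *realized* one. At a typical read of an unknown individual, the expected background is exponentially larger than the signal and the realized background is exponentially smaller.

Section II gives the model. Section III presents the scheme, and Section IV proves the converse. Section V treats a sequencer with unlimited reading ability, and Section VI concludes.

## II. Problem Setting

Logarithms are natural, $h$ is the binary entropy function, and $\mathrm{KL}$ is relative entropy. The letter $c$ denotes a positive constant that does not depend on the read or genome length and may change between occurrences.

The population is a stationary ergodic binary process with law $P$ and $n$-symbol marginals $P_n$. There are $M$ haploid *unknown individuals*, with $M$ fixed. Their sequences $\mathbf X=(X_0,\dots,X_{M-1})$ are independent with law $P_N$. There are also $K$ *known individuals*, with sequences $\mathbf Y=(Y_1,\dots,Y_K)$ in $\{0,1\}^N$. These are independent of $\mathbf X$ but may have any joint law.

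The *window* of a sequence $x$ at position $j$ is $x[j]=(x_j,\dots,x_{j+L-1})$, for $1\le j\le N-L+1$. An individual with coverage depth $\alpha$ contributes a Poisson$(\alpha/L)$ number of fragments of each of its windows, independently. The depths are $\alpha_m>0$ for the unknown individuals and $\tilde\alpha_k>0$ for the known ones. The total depth is
$$D=\sum_m\alpha_m+\sum_k\tilde\alpha_k .$$

Each fragment is read once, and each of its SNPs is flipped independently with probability $\eta\in(0,1/2)$. We write $W(z|v)$ for this channel on words of any length, and put $\ell=\ln\frac{1-\eta}{\eta}$. As in [3], reads are correctly mapped to the reference and carry no label of their owner. A read is therefore a pair $(j,z)$, and $\mathcal R$ denotes the multiset of reads. Given $(\mathbf X,\mathbf Y)$, the counts of the pairs $(j,z)$ are independent Poisson variables with means $\lambda(j,z)+B(j,z)$, where
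$$\lambda(j,z)=\sum_m\frac{\alpha_m}{L}W(z|X_m[j]),\qquad B(j,z)=\sum_k\frac{\tilde\alpha_k}{L}W(z|Y_k[j]).\tag{1}$$
We call $\lambda$ the *signal* and $B$ the *background*.

A scheme consists of $K$, the law of $\mathbf Y$, the depths, and a decoder $\hat{\mathbf X}=\phi(\mathbf Y,\mathcal R)$. All of these are public. Only the realization of $\mathbf Y$ is withheld from the sequencer. We use the two requirements of [3].

- *Reconstruction Condition:* If $\mathbf x_n$ denotes the alleles of the $M$ unknown individuals at SNP $n$, then
$$\mathbb P(\hat{\mathbf x}_n\ne\mathbf x_n)\le\epsilon\quad\text{for all } n.\tag{2}$$
- *Privacy Condition:*
$$I(\mathbf X;\mathcal R)\le\beta MN.\tag{3}$$

Let $\tilde P_n$ be the output law of $W$ on input $P_n$. The two exponents in our results are
$$\bar H=\lim_n\frac{H(P_n)}n,\qquad \bar I=\lim_n\frac{H(\tilde P_n)}n-h(\eta)\le\bar H .$$

We will need three facts about Poisson laws. For an intensity $u$ on a finite set, let $\Pi_u$ be the law of independent Poisson counts with means $u$. Put $d^2(u,u')=\sum(\sqrt u-\sqrt{u'})^2$, and write $d_A^2$ when the sum is restricted to a set $A$. Direct calculation gives $\sum\sqrt{\Pi_u\Pi_{u'}}=e^{-d^2/2}$, and hence $\|\sqrt{\Pi_u}-\sqrt{\Pi_{u'}}\|_2\le d$. The Markov, Cauchy–Schwarz and triangle inequalities then give, respectively,
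$$\Pi_u\big(\Pi_u/\Pi_{u'}\le e^{t}\big)\le e^{(t-d^2(u,u'))/2},\tag{4}$$
$$\|\Pi_u-\Pi_{u'}\|_{\rm TV}\le d(u,u'),\tag{5}$$
$$\mathbb E_{u}F\le2\,\mathbb E_{u'}F+2\|F\|_\infty\, d^2(u,u')\quad\text{for }F\ge0.\tag{6}$$

## III. Diluted Achievable Scheme

This section makes two assumptions on the population.

- *Assumption 1:* $P$ is totally ergodic, that is, ergodic under every power of the shift. Every mixing process has this property.
- *Assumption 2:* $P$ is not the i.i.d. uniform process. It is enough that the minor allele frequency is below $1/2$.

**Theorem 1.** *Under Assumptions 1 and 2, let $r>\bar I$. There is a sequence $\varepsilon_L\to0$ such that, for all large $L$ and all $N\ge L$, some scheme with*
$$K\le e^{rL},\qquad D\le e^{rL},\qquad \alpha_m=2^mL^3$$
*satisfies (2) and (3) with $\epsilon=\beta=\varepsilon_L$. If, in addition, $P$ is a function of a finite irreducible aperiodic Markov chain, one can take $\varepsilon_L=e^{-cL}$.*

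In the Markov case the guarantee extends to the genome as a whole. If $L=\lceil C\ln N\rceil$ with $C$ large enough, then $\mathbb P(\hat{\mathbf X}\ne\mathbf X)\to0$ and the *total* leakage $I(\mathbf X;\mathcal R)\to0$, with $K$ and $D$ polynomial in $N$.

**Example 1.** For independent SNPs with minor allele frequency $p<1/2$, we have $\bar I=h(p+\eta-2p\eta)-h(\eta)$. With $p=0.1$ and $\eta=0.05$, the threshold is about $2^{0.30L}$, whereas the number of typical windows is about $2^{0.47L}$.

We define the scheme in Subsection III-A and describe what the two parties observe in Subsection III-B. The proof of the theorem follows in Subsections III-C and III-D.

### A. Choice of the Known Individuals

Fix a block length $b$ and a mutation probability $\xi\in(0,1/2)$. Let $P'$ be the law of a word drawn from $P_b$ whose symbols are then flipped independently with probability $\xi$. For $V\sim P_b$ and $Z\sim W(\cdot|V)$, define
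$$G(s)=\frac1b\,\mathbb E\ln\sum_{y\in\{0,1\}^b}P'(y)\left(\frac{W(Z|y)}{W(Z|V)}\right)^{s}.$$

**Lemma 1.** *There are $b$, $\xi$ and $s\in(0,1)$ such that $0\le -G(1)<r$ and $G(s)<G(1)$.*

*Proof.* Let $Q_t$ be the law of a word from $P_b$ after independent flips with probability $t$. Then $Z\sim Q_\eta$. A reading of a word from $P'$ has law $Q_t$ with $t=\eta+\xi(1-2\eta)$. Put $k(t)=\mathrm{KL}(Q_\eta\|Q_t)$. Then
$$-G(1)=\frac{I(V;Z)+k(t)}{b}.\tag{7}$$

We next compute $G'(1)$. Let $V'\sim P_b$, let $\Xi$ be the mutation pattern, and let $E$ be the pattern of reading errors. Put $T=\Xi\oplus E$ and $Z'=V'\oplus T$. Write $|\cdot|$ for Hamming weight, and let $g(z)=\mathbb E[\,|E|\mid Z'=z]$. Since $\ln W(z|y)=b\ln(1-\eta)-\ell|z\oplus y|$, differentiation gives
$$G'(1)=\frac{\ell}{b}\big(b\eta-\mathbb E\,g(Z)\big).$$
Each $T_i$ is binary, and $\mathrm{Cov}(E_i,T_i)=(1-2\xi)\eta(1-\eta)$. Hence
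$$\mathbb E[\,|E|\mid V',T]=b\eta+(1-2\xi)\eta(1-\eta)\,\frac{|T|-bt}{t(1-t)} .$$
The conditional mean of the last fraction given $Z'=z$ is $\partial_t\ln Q_t(z)$. Also, $\mathbb E\,\partial_t\ln Q_t(Z)=-k'(t)$. Therefore
$$G'(1)=\frac{\ell}{b}\,(1-2\xi)\,\eta(1-\eta)\,k'(t).\tag{8}$$

Choose $b$ so large that $I(V;Z)/b<r$ and $P_b$ is not uniform. Then $P_b$ has a nonzero Fourier coefficient of some degree $i\ge1$. In $Q_t$ this coefficient is multiplied by $(1-2t)^i$, so $k(t)>0=k(\eta)$ for all $t\in(\eta,1/2)$. By the mean value theorem, $k'(t)>0$ for some values of $t>\eta$ arbitrarily close to $\eta$. For such a $t$ close enough to $\eta$, (7) gives $-G(1)<r$ and (8) gives $G'(1)>0$. Any $s$ slightly below $1$ then works. ∎

Put $r_0=-G(1)$, and choose $\kappa>0$ with $r_0+3\kappa<r$ and $G(s)\le-r_0-5\kappa$. Divide the SNP positions into consecutive *blocks* of length $b$. In the *diluted scheme*, all blocks of all known individuals are drawn independently from $P'$, with the last block truncated if necessary. The parameters are
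$$K=\big\lceil e^{(r_0+3\kappa)L}\big\rceil,\qquad \frac{\tilde\alpha_k}{L}=w:=e^{-\kappa L},\qquad \frac{\alpha_m}{L}=2^ma,\quad a:=L^2 .\tag{9}$$
The powers of two are taken from [3]. Here they serve only to tell the unknown individuals apart. For large $L$, both $K$ and $D$ are at most $e^{rL}$.

### B. Mathematical Model in the Sequencer and the Data Collector

Let $q_j(z)=\mathbb E\,W(z|Y_1[j])$, so that the expected background is $Kw\,q_j(z)$. Call a window *typical* if the empirical distribution of the blocks lying entirely inside it is within $\zeta$ of $P_b$ in total variation.

**Lemma 2.** *If $\zeta>0$ is small enough, the following holds for large $L$. Let $v$ be a typical window at position $j$, and let $Z\sim W(\cdot|v)$ be independent of $\mathbf Y$. Then*
$$\mathbb P\big(Kw\,q_j(Z)<e^{\kappa L}\,W(Z|v)\big)\le e^{-cL},\tag{10}$$
$$\mathbb P\big(B(j,Z)>e^{-\kappa L}\,W(Z|v)\big)\le e^{-cL}.\tag{11}$$

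*Proof.* For $\sigma\in\{s,1\}$, let
$$\Psi_\sigma(z)=\mathbb E\big[\big(W(z|Y_1[j])/W(z|v)\big)^\sigma\big].$$
This factors over the blocks that meet the window, and at most two of those blocks are incomplete. So $\ln\Psi_\sigma(Z)$ is a sum of independent terms, each bounded by $b\ell$ in absolute value, and its mean is $LG(\sigma)+O(\zeta L+1)$. For small $\zeta$, Hoeffding's inequality shows that, with probability at least $1-e^{-cL}$,
$$\Psi_1(Z)\ge e^{-(r_0+\kappa)L}\quad\text{and}\quad\Psi_s(Z)\le e^{-(r_0+4\kappa)L}.$$
The first bound and (9) give (10).

Now fix $z$ satisfying the second bound. By Markov's inequality and $(\sum_k y_k)^s\le\sum_k y_k^s$,
$$\mathbb P\big(B(j,z)>w\,W(z|v)\big)\le\mathbb E\Big(\sum_k\frac{W(z|Y_k[j])}{W(z|v)}\Big)^{s}\le K\Psi_s(z)\le2e^{-\kappa L}.$$
This gives (11). ∎

Divide the window positions into *groups* of $L$ consecutive positions, the last group possibly shorter. There are at most $N/L$ groups. A group is *bad* if some unknown individual has a window in it that is not typical.

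The probability that a given group is bad is at most some $\delta_L\to0$. To see this, note that the windows of the group lie in a run of at most $2L/b+2$ blocks. By Assumption 1 and the ergodic theorem, the counts of any word over all initial parts of this run deviate from their means by at most $o(L)$, in probability. The count in a window is a difference of two such counts. In the Markov case, the large deviation bound for finite chains [10, Sec. 3.1] and a union bound give $\delta_L\le e^{-cL}$.

### C. Proof of Theorem 1: Reconstruction

At each position $j$, the data collector estimates the $M$ windows by maximum likelihood, using $\mathbf Y$ and the reads at $j$. She takes each SNP from any one window that contains it.

Fix $j$ and omit it from the notation. Condition on typical windows $v_0,\dots,v_{M-1}$, with signal $\lambda$. Let $O=\{z:B(z)>\lambda(z)\}$. Since $\lambda\ge W(\cdot|v_m)$ for every $m$, (11) gives $\mathbb E\,\lambda(O)\le2^Mae^{-cL}$. Hence, except with exponentially small probability over $\mathbf Y$,
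$$\lambda(O)\le a(1-2\eta)/2.\tag{12}$$

Assume (12), and consider another tuple of windows $(v'_m)$ with signal $\lambda'$. At some coordinate $i$, the integers $\sum_m2^mv_{m,i}$ and $\sum_m2^mv'_{m,i}$ differ. So one of the two sets $\{z_i=0\}$ and $\{z_i=1\}$ has at least $a(1-2\eta)$ more mass under $\lambda$ than under $\lambda'$. Remove $O$ from this set and call the result $C$. With $u=B+\lambda$ and $u'=B+\lambda'$, we obtain
$$u(C)-u'(C)\ge a(1-2\eta)/2,\qquad u(C)\le2\lambda(C)\le2^{M+1}a .$$
By the Cauchy–Schwarz inequality,
$$d^2(u,u')\ge\Big(\sqrt{u(C)}-\sqrt{u'(C)}\Big)^2\ge\frac{(u(C)-u'(C))^2}{4u(C)}\ge\frac{(1-2\eta)^2}{2^{M+5}}L^2 .$$
By (4) and a union bound, the decoder then errs with probability at most $2^{ML}e^{-cL^2}$. Thus (2) holds with $\epsilon=\delta_L+e^{-cL}$. ∎

### D. Proof of Theorem 1: Privacy

We give the sequencer extra information and bound what it then knows. Let $U$ record which groups are bad, together with the at most $2LM$ unknown alleles covered by each bad group. For large $L$,
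$$H(U)\le\frac NL\big(h(\delta_L)+2LM\delta_L\ln2\big).\tag{13}$$
Let $S$ record the number of fragments of every individual at every position. It is independent of $(\mathbf X,\mathbf Y)$.

Call a fragment of a known individual *isolated* if no other fragment of that individual starts within distance $2L$ of it. For $L\ge b$, an isolated fragment shares no block with another fragment of its owner. Given $S$, the readings of the isolated fragments are therefore independent of each other and of all other reads. Those at position $j$ have law $q_j$.

The number $n_j$ of isolated fragments at $j$ is binomial, with $K$ trials and success probability at least $we^{-(4L+1)w}\ge w/2$. Hence
$$\mathbb E\,\frac1{n_j+1}\le\frac2{Kw}.\tag{14}$$
The number $\nu_j$ of unknown fragments at $j$ is Poisson with mean below $2^ML^2$, and is independent of $n_j$.

Suppose that $j$ is not in a bad group and that $\nu_j\ge1$. By a rule depending only on $S$, assign to each unknown read at $j$ its own set of $n=\lfloor n_j/\nu_j\rfloor$ isolated reads at $j$. Shuffle each resulting list of $n+1$ reads uniformly. Give the sequencer $S$, $U$, the shuffled lists, and all remaining reads with their labels. From these it can recover $\mathcal R$.

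Given $(S,\mathbf X)$, the lists are independent of each other and of the remaining reads. The law of the remaining reads depends on $\mathbf X$ only through $U$. Comparing each list with $q_j^{\otimes(n+1)}$ therefore gives
$$I(\mathbf X;\mathcal R)\le H(U)+\mathbb E\sum_{\rm lists}\mathrm{KL}\big(\text{law of the list given }S,\mathbf X\ \big\|\ q_j^{\otimes(n+1)}\big).\tag{15}$$

Consider a list that contains a reading $Z$ of the typical window $v$. Its density with respect to $q_j^{\otimes(n+1)}$ is $\frac1{n+1}\sum_iW(z_i|v)/q_j(z_i)$. Each of the $n$ isolated reads contributes a term of mean one to the sum. By Jensen's inequality, the divergence of the list is at most
$$\mathbb E\ln\left(1+\frac{W(Z|v)}{(n+1)q_j(Z)}\right)\le\frac{Kw\,e^{-\kappa L}}{n+1}+(\ell L+1)e^{-cL}.$$
Here we used (10) and the bound $W(z|v)/q_j(z)\le e^{\ell L}$.

There are $\nu_j$ lists at position $j$, and $n+1\ge(n_j+1)/\nu_j$. By (14), their expected total contribution to (15) is at most
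$$2e^{-\kappa L}\,\mathbb E\nu_j^2+(\ell L+1)e^{-cL}\,\mathbb E\nu_j ,$$
which is exponentially small in $L$. Summing over $j$ and adding (13) gives
$$\frac{I(\mathbf X;\mathcal R)}{MN}\le h(\delta_L)+2\delta_L+e^{-cL}.$$
This tends to zero, and does so exponentially in the Markov case. ∎

### E. Discussion

Identity (8) explains why the known individuals are mutated. Consider independent SNPs with frequency $p<1/2$, and take $b=1$. The derivative $G'(1)$ vanishes at $\xi=0$, where the known individuals follow the population as in [2], [4]. It also vanishes at $\xi=1/2$, where they are uniform as in [3]. Since $G$ is convex, the inequality $G(s)<G(1)$ fails for both choices.

For every allele frequency strictly between $p$ and $1/2$, the derivative is positive. The expected background at a typical unknown read is then dominated by known sequences unusually close to that read. With $K$ as in (9), the pool usually contains no such sequence.

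## IV. Converse for Arbitrary Schemes

Assumptions 1 and 2 are not needed from here on.

**Theorem 2.** *Let $P$ be stationary and ergodic, and let $0\le r<\bar I$. Consider any sequence of schemes with $L\to\infty$, $N/L\to\infty$ and*
$$\min\{K,D\}\le e^{rL}.$$
*If the schemes satisfy (2) with a fixed $\epsilon\le1/2$, then*
$$\liminf\frac{I(\mathbf X;\mathcal R)}{MN}\ge\frac{\bar I-r}{8}\left(1-\frac{h(\epsilon)}{\bar H}\right).$$

The difficulty is that the mixing proportions are arbitrary, so the sequencer may be unable to identify the known individuals. We show that it can still estimate the background on those reads that matter to the data collector.

### A. Mathematical Model in the Sequencer

We first reduce to one unknown individual. By independence, $I(\mathbf X;\mathcal R)\ge\sum_mI(X_m;\mathcal R)$. To bound one term, count the other unknown individuals as known. This preserves (2) and $D$, and increases $K$ by $M-1$. So we may assume that $M=1$ and $\min\{K,D\}=O(e^{rL})$.

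Until Subsection IV-C, we consider only the positions $j=1,\dots,L$. Thus $X\sim P_{2L}$ denotes the first $2L$ SNPs of the unknown individual, and $\mathcal R$ denotes the reads at these positions. We write $\lambda_x$ for the signal when $X=x$. All error terms below are uniform over schemes.

Fix $\rho\in(r,\bar I)$, put $\gamma=\rho-r$, and define
$$A_x=\big\{(j,z):\ W(z|x[j])\ge e^{\rho L}\tilde P_L(z)\big\}.$$
Since $\mathbb E\,W(z|X[j])=\tilde P_L(z)$, Markov's inequality gives
$$\mathbb P\big((j,z)\in A_X\big)\le e^{-\rho L}\quad\text{for every }(j,z).\tag{16}$$
The next lemma shows that no background can make the reads outside $A_x$ important.

**Lemma 3.** *There is a set of sequences $x$ of probability $1-o(1)$ such that, for every $x$ in this set and every nonzero background $B$ of the form (1),*
$$d^2_{A_x^c}(B+\lambda_x,B)\le e^{-cL}\,d^2(B+\lambda_x,B).$$

*Proof.* The noisy process is stationary and ergodic. By the Shannon–McMillan theorem in $L^1$, its normalized information density converges to $\bar I$ in $L^1$. Taking conditional expectations given the input $V\sim P_n$ shows that
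$$\tfrac1n\mathrm{KL}\big(W(\cdot|V)\|\tilde P_n\big)\to\bar I\quad\text{in probability.}$$

Choose $\zeta>0$ with $(1-\zeta)\bar I>\rho+2\zeta$. Consider the intervals of length $\lfloor(1-\zeta)L\rfloor$ that start at multiples of $\lfloor\zeta L\rfloor$. Only $O(1/\zeta)$ of them lie in $[1,2L]$, and each window contains one. Apply the convergence above to these intervals, and then use data processing. With probability $1-o(1)$,
$$\mathrm{KL}\big(W(\cdot|X[j])\,\|\,\tilde P_L\big)\ge(\rho+\zeta)L\quad\text{for all }j\le L .$$

Fix such an $x$ and a position $j$, and let $Z=x[j]\oplus E$ be a reading. Changing one bit of $E$ changes $\ln\big(W(Z|x[j])/\tilde P_L(Z)\big)$ by at most $2\ell$. McDiarmid's inequality gives $\mathbb P\big((j,Z)\notin A_x\big)\le e^{-cL}$.

Now write
$$\big(\sqrt{B+\lambda_x}-\sqrt B\big)^2=\lambda_x\,\varphi(\lambda_x/B),\qquad\varphi(y)=\frac{\sqrt{1+y}-1}{\sqrt{1+y}+1},$$
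and note that $\varphi$ is increasing. Removing one error from $E$ multiplies $W(Z|x[j])$ by exactly $e^{\ell}$. It multiplies any positive combination of the functions $W(Z|y)$ by at most $e^\ell$. Both $B(j,\cdot)$ and $\tilde P_L$ are such combinations. Hence $\varphi(\lambda_x/B)$, evaluated at $(j,Z)$, is nonincreasing in $E$, and the indicator of $(j,Z)\notin A_x$ is nondecreasing in $E$.

By Harris's inequality [11], a nonincreasing and a nondecreasing function of independent bits have nonpositive covariance. Thus
$$\mathbb E\big[\varphi(\lambda_x/B)\,\mathbf 1_{A_x^c}\big]\le e^{-cL}\,\mathbb E\big[\varphi(\lambda_x/B)\big].$$
Multiply by $\alpha_0/L$ and sum over $j$. ∎

### B. Estimation Rule

**Lemma 4.** *For the positions $1,\dots,L$,*
$$I(X;\mathcal R)\ge\frac{\gamma}{4\bar H}\,I(X;\mathcal R\mid\mathbf Y)-o(L).$$

*Proof.* If $K=0$, the two informations are equal and the claim is immediate. We may therefore assume that $B>0$ everywhere. For $y>0$, write $[y]_t=\min\{\max\{\ln y,0\},t\}$.

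*Step 1: Sampling scales.* Let $\mathcal E=d^2(B+\lambda_X,B)$. Let $\tau^*$ be the largest number in $\{\frac12,\frac14,\dots\}$ with $\tau^*\mathcal E\le L^2$. As $(X,\mathbf Y)$ varies, each value $\lambda_X(j,z)$ and $B(j,z)$ varies by a factor of at most $e^{\ell L}$. Therefore
$$\mathcal E=\sum\frac{\lambda_X^2}{(\sqrt{B+\lambda_X}+\sqrt B)^2}$$
varies by a factor of at most $e^{3\ell L}$. So $\tau^*$ lies in a deterministic set $\mathcal T$ of size $O(L)$.

For each $\tau\in\mathcal T$, the sequencer independently places each read in a *training sample* with probability $\tau L^{-3}$, in a *test sample* with probability $\tau$, or in neither. Given $(X,\mathbf Y)$, the two samples at one scale are independent and Poisson.

*Step 2: Estimating the intensity.* Let $\mathcal U$ be the set of all possible intensities $B$ and $B+\lambda_x$. It has at most $2^{2L(K+1)+1}$ elements, each of total mass at most $D$. Let $\hat u_\tau$ be the maximum likelihood estimate in $\mathcal U$ from the training sample.

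Suppose the true intensity is $u\in\mathcal U$. By (4) and a union bound,
$$\mathbb P\big(\tau L^{-3}d^2(\hat u_\tau,u)\ge2\ln|\mathcal U|+2t\big)\le e^{-t}.$$
We also have $d^2(\hat u_\tau,u)\le2D$. Whichever of $K$ and $D$ is $O(e^{rL})$, it follows that $\mathbb E\,\tau d^2(\hat u_\tau,u)=O(L^4e^{rL})$. If $X'\sim P_{2L}$ is independent of $(u,\hat u_\tau)$, then (16) gives
$$\mathbb E\,\tau\, d^2_{A_{X'}}(\hat u_\tau,u)=O(L^4e^{-\gamma L}).\tag{17}$$

*Step 3: The sequencer's statistic.* For a candidate $x$, consider the intensities $\tau(\hat u_\tau+\lambda_x)$ and $\tau\hat u_\tau$, both restricted to $A_x$. Let $\Lambda_\tau(x)$ be the likelihood ratio of the first to the second, evaluated on the test sample. Put
$$F(x)=1+\sum_{\tau\in\mathcal T}\min\{\Lambda_\tau(x),e^{\gamma L}\}.$$
Computing $F$ does not require $\mathbf Y$.

If the test sample had intensity $\tau\hat u_\tau$, the mean of $\Lambda_\tau(x)$ would be one. So (6) and (17) give $\mathbb EF(X')=O(L^5)$ for an independent copy $X'$ of $X$. The Donsker–Varadhan inequality then yields
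$$I(X;\mathcal R)\ge\mathbb E\ln F(X)-\ln\mathbb EF(X')\ge\mathbb E\,[\Lambda_{\tau^*}(X)]_{\gamma L}-O(\ln L).\tag{18}$$

*Step 4: Accuracy on $A_X$.* We cannot apply (17) directly to $X$, because $\hat u_\tau$ depends on $X$. Introduce fictitious training samples with intensities $\tau L^{-3}B$, drawn independently of $X$, and let $\hat u^0_\tau$ be the resulting estimates. Then (17) applies with $u=B$ and $X'=X$. Sum over $\mathcal T$ and use Markov's inequality. With probability $1-O(1/L)$,
$$\tau\, d^2_{A_X}(\hat u^0_\tau,B)\le L^6e^{-\gamma L}\quad\text{for all }\tau\in\mathcal T .$$

Given $(X,\mathbf Y)$, (5) bounds the total variation distance between the real and fictitious training samples at scale $\tau^*$ by $(\tau^*L^{-3}\mathcal E)^{1/2}\le L^{-1/2}$. Hence, with probability $1-o(1)$,
$$\tau^*d^2_{A_X}(\hat u_{\tau^*},B)\le L^6e^{-\gamma L}.\tag{19}$$

*Step 5: Comparison with the true likelihood ratio.* Condition on values of $(X,\mathbf Y,\hat u_{\tau^*})$ for which (19) holds and $X$ is in the set of Lemma 3. Put
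$$\Pi_1=\Pi_{\tau^*(B+\lambda_X)},\qquad\Pi_0=\Pi_{\tau^*B},\qquad\Lambda^*=\Pi_1/\Pi_0 .$$
The test sample has law $\Pi_1$. Let $\Pi'_1$ and $\Pi'_0$ have intensities $\tau^*(\hat u_{\tau^*}+\lambda_X)$ and $\tau^*\hat u_{\tau^*}$ on $A_X$, respectively, and let both have intensity $\tau^*B$ outside $A_X$. Then $\Lambda_{\tau^*}(X)=\Pi'_1/\Pi'_0$.

By (19), the intensities of $\Pi_0$ and $\Pi'_0$ have $d^2\le L^6e^{-\gamma L}$. Adding a common intensity does not increase $d$. So Lemma 3 and $\tau^*\mathcal E\le L^2$ show that the intensities of $\Pi_1$ and $\Pi'_1$ have $d^2\le L^6e^{-\gamma L}+L^2e^{-cL}=o(1)$.

For $0\le t\le\gamma L-7\ln L$, let $C_t=\{\Lambda_{\tau^*}(X)\le e^t,\ \Lambda^*>Le^t\}$. By (5) and (6),
$$\Pi_1(C_t)\le e^t\,\Pi'_0(C_t)+o(1)\le2e^t\,\Pi_0(C_t)+\frac2L+o(1)\le\frac4L+o(1).$$
Integrating over $t$ and removing the conditioning gives
$$\mathbb E\,[\Lambda_{\tau^*}(X)]_{\gamma L}\ge\mathbb E\,[\Lambda^*]_{\gamma L}-o(L).$$

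Let $\mathcal R^\circ$ retain each read with probability $1/2$, and let $\Lambda^\circ$ be the ratio $\Pi_{(B+\lambda_X)/2}/\Pi_{B/2}$ evaluated at $\mathcal R^\circ$. If $\tau^*=1/2$, then $\Lambda^*$ and $\Lambda^\circ$ have the same law given $(X,\mathbf Y)$. Otherwise $\tau^*\mathcal E>L^2/2$, and (4) shows that $[\Lambda^*]_{\gamma L}$ takes its largest possible value $\gamma L$ with probability $1-o(1)$. Combining the two cases with (18),
$$I(X;\mathcal R)\ge\mathbb E\,[\Lambda^\circ]_{\gamma L}-o(L).\tag{20}$$

*Step 6: The data collector's information.* The retained and discarded reads are independent and identically distributed given $(X,\mathbf Y)$. Hence $I(X;\mathcal R|\mathbf Y)\le2I(X;\mathcal R^\circ|\mathbf Y)$. The information density of the latter quantity is
$$\imath=\ln\Lambda^\circ+\sigma,\qquad\sigma=\ln\frac{\Pi_{B/2}(\mathcal R^\circ)}{\mathbb P(\mathcal R^\circ|\mathbf Y)} .$$
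Since $\mathbb Ee^\sigma\le1$, we have $\mathbb E\sigma^+\le1$. Moreover, $\imath\le-\ln P_{2L}(X)$, because $X$ is independent of $\mathbf Y$. Therefore
$$\imath\le[\Lambda^\circ]_{2L\bar H}+\sigma^++\big(-\ln P_{2L}(X)-2L\bar H\big)^+ .$$
The last term has mean $o(L)$ by the Shannon–McMillan theorem. Also $[y]_{2L\bar H}\le(2\bar H/\gamma)[y]_{\gamma L}$, because $\gamma\le2\bar H$. It follows that
$$I(X;\mathcal R|\mathbf Y)\le\frac{4\bar H}{\gamma}\,\mathbb E\,[\Lambda^\circ]_{\gamma L}+o(L).$$
Together with (20), this proves the lemma. ∎

### C. Proof of Theorem 2

We return to the whole genome. For $1\le i\le\lfloor N/L\rfloor-1$, let $X^{(i)}$ consist of SNPs $(i-1)L+1,\dots,(i+1)L$. Let $\mathcal R^{(i)}$ consist of the reads at positions $(i-1)L+1,\dots,iL$. By stationarity, Lemma 4 applies to each pair $(X^{(i)},\mathcal R^{(i)})$.

Reads at different positions are independent given $(X,\mathbf Y)$, and the reads outside all the $\mathcal R^{(i)}$ involve fewer than $2L$ SNPs. Fano's inequality therefore gives
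$$N\big(\bar H-h(\epsilon)\big)\le I(X;\mathcal R|\mathbf Y)\le\sum_iI(X^{(i)};\mathcal R^{(i)}|\mathbf Y)+2L .$$

The segments $X^{(i)}$ with $i$ of a fixed parity are disjoint and adjacent, so their joint entropy is at least $2L\bar H$ per segment. Each segment has entropy $2L\bar H+o(L)$. By subadditivity of conditional entropy, for either parity,
$$I(X;\mathcal R)\ge\sum_{i\text{ of that parity}}\big(I(X^{(i)};\mathcal R^{(i)})-o(L)\big).$$
Averaging over the two parities and applying Lemma 4,
$$I(X;\mathcal R)\ge\frac{\gamma}{8\bar H}\,N\big(\bar H-h(\epsilon)\big)-o(N).$$
Letting $\rho\uparrow\bar I$ completes the proof. ∎

### D. Discussion

Under Assumptions 1 and 2, Theorems 1 and 2 show that the exponents of $K$ and $D$ cannot be traded against each other. Each must be at least $\bar I$, and one scheme approaches both bounds. In particular, when $\bar I>0$, a panel of known individuals whose size is subexponential in $L$ cannot give both vanishing error and vanishing leakage, however its members and proportions are chosen.

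## V. Sequencer with Unlimited Reading Ability

Theorem 1 relies on each fragment being read once, with errors. We now allow the sequencer to measure the pool exactly, as [4] does for a single site. It observes $\mathcal S=(\mu_j)_j$, where
$$\mu_j=\sum_m\alpha_m\delta_{X_m[j]}+\sum_k\tilde\alpha_k\delta_{Y_k[j]}$$
and $\delta_v$ is the point mass at $v$. The reads can be simulated from $\mathcal S$, so they add no leakage. The data collector still decodes from $(\mathbf Y,\mathcal R)$.

**Theorem 3.** *Let $P$ be stationary and ergodic.*

*(a) If $r>\bar H$ and $\epsilon,\beta>0$, then for all large $L$ and all $N\ge L$ there is a scheme with $K\le e^{rL}$ that satisfies (2) and $I(\mathbf X;\mathcal S)\le\beta MN$. Its known individuals are independent members of the population.*

*(b) If $0\le r<\bar H$, every sequence of schemes with $K\le e^{rL}$, $L\to\infty$ and $N/L\to\infty$ has $I(\mathbf X;\mathcal S)/(MN)\to\bar H$.*

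*Proof.* (a) Let $K_0=\lfloor e^{rL}/M\rfloor$. Place unknown individual $m$ in a class with $K_0$ known individuals, and give every member of this class depth $2^m\alpha_0$.

Consider the reads of one window that contains SNP $n$. The number showing allele 1 at this SNP has mean $\frac{\alpha_0}{L}(1-2\eta)\sum_m2^mX_{m,n}$ plus a term known to the data collector. Its variance is $O(\alpha_0K_0/L)$. By Chebyshev's inequality, rounding recovers $\mathbf x_n$ with probability at least $1-\epsilon$ once $\alpha_0$ is large enough.

Let $\mathcal S_m$ list, for each $j$, the multiset of windows of class $m$. The classes are independent, and the members of each class are i.i.d. Hence
$$I(\mathbf X;\mathcal S)\le\sum_mI(X_m;\mathcal S_m)\le\sum_m\frac{H(\mathcal S_m)}{K_0+1}.$$

Choose $\zeta\in(0,1)$ with $\bar H+2\zeta<r$. Let $\mathcal W$ be the set of words of length $L$ that contain a subword of length $\lfloor(1-\zeta)L\rfloor$ with probability at least $e^{-(\bar H+\zeta)L}$. Then $|\mathcal W|\le2Le^{(\bar H+2\zeta)L}$. Apply the Shannon–McMillan theorem to the intervals used in Lemma 3. It shows that, with probability $1-o(1)$, all windows of a given individual in a given group of $L$ positions lie in $\mathcal W$.

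We can describe $\mathcal S_m$ by the count of each word of $\mathcal W$ at each position, together with each member's exceptional groups and their contents. Bounding the second part as in (13),
$$H(\mathcal S_m)\le N|\mathcal W|\ln(K_0+2)+(K_0+1)\,o(N).$$
After division by $K_0+1$, this is $o(N)$.

(b) Suppose we are given $\mu_j$ and the first $L-1$ symbols of $X_m[j]$. These determine the last symbol unless another individual has the same first $L-1$ symbols. Choose $\zeta>0$ with $r<\bar H-\zeta$. The other individuals are independent of $X_m$, so the Shannon–McMillan theorem bounds the probability of such a coincidence by
$$o(1)+(K+M)e^{-(\bar H-\zeta)(L-1)}=o(1).$$
The chain rule and Fano's inequality give $H(X_m|\mathcal S)\le L\ln2+o(N)=o(N)$ for each $m$. The claim follows. ∎

## VI. Conclusion and Future Steps

We have determined the exponential cost of private pooled sequencing with mapped reads that contain many SNPs. When each fragment is read once with independent errors, the exponent is the mutual information rate, for every totally ergodic population except the i.i.d. uniform one. When the sequencer can measure the pool exactly, the exponent for the number of known individuals is the entropy rate.

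Several questions remain open. For the i.i.d. uniform population, the derivative in (8) vanishes identically. Our results then only place the exponent of $K$ between $\ln2-h(\eta)$ and $\ln2$. We also do not know whether $\bar I$ can be reached with unmodified members of the population as known individuals, or what the exact leakage is below the threshold. Finally, our analysis is asymptotic in $L$. It does not cover site-dependent allele frequencies, diploid genomes, or reads that cannot be mapped.

## References

[1] F. Ye, H. Cho, and S. El Rouayheb, "Mechanisms for hiding sensitive genotypes with information-theoretic privacy," arXiv:2007.05139, 2020.

[2] A. Gholami, M. A. Maddah-Ali, and S. A. Motahari, "Private shotgun DNA sequencing," in *Proc. IEEE ISIT*, 2019; arXiv:1811.10693.

[3] A. Gholami, M. A. Maddah-Ali, and S. A. Motahari, "Private shotgun DNA sequencing: A structured approach," arXiv:1904.00800, 2019.

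[4] K. Mazooji, R. Dong, and I. Shomorony, "Private DNA sequencing: Hiding information in discrete noise," arXiv:2101.12124, 2021.

[5] A. Najafi, D. Nashta-ali, S. A. Motahari, M. Khani, B. H. Khalaj, and H. R. Rabiee, "Fundamental limits of pooled-DNA sequencing," arXiv:1604.04735, 2016.

[6] R. L. Rivest, "Chaffing and winnowing: Confidentiality without encryption," *CryptoBytes*, vol. 4, no. 1, 1998.

[7] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *Proc. CRYPTO*, 2019.

[8] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, pp. 163–179, 1975.

[9] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 752–772, 1993.

[10] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

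[11] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 13–20, 1960.
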